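\documentclass[11pt,reqno]{amsart}

\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amssymb,amsmath,amsthm,mathtools}
\usepackage{enumitem}
\setlist[enumerate]{label=(\roman*)}
\usepackage[colorlinks,allcolors=black]{hyperref}

\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\DD}{\mathbb{D}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\hx}{\widehat{x}}

\title[Kalman filters for networks with random weights]{Kalman filters for networks with random weights and self-loops: a criterion of three disjoint paths}
\author{Claude}
\date{Autonomous unpublished manuscript}

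\begin{document}

\begin{abstract}
We study the Kalman--Bucy filter for a system matrix with a prescribed sparsity pattern that contains the diagonal. The entries in the pattern have a nondegenerate joint normal distribution, and sensors and disturbances act on individual nodes. We prove that the expected error variance of an unmeasured node stays bounded in time if and only if three disjoint paths lead from this node to the sensors. For the expected standard deviation the number is two, and for full matrices we decide the finiteness of all moments. The dual criterion governs the precision matrix and, with it, the estimator that minimizes the expected energy. If the criterion holds at all nodes and the nominal system is controllable and observable, the mean Mahalanobis distance from this estimator to the filter of the hidden parameter is of the order of the standard deviation of the weights, uniformly in time for data of bounded energy. If it fails at a node, the estimate of that node tends to zero for every square integrable output, however small the variance.
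\end{abstract}

\maketitle

\section{Introduction}

This work concerns state estimation on arbitrarily long time intervals for the system
\begin{equation}\label{eq:sys}
\begin{aligned}
\dot{x}(t) &= A_\sigma x(t) + Bv(t), \qquad x(0) = x_0+\eta,\\
y(t) &= Cx(t)+\mu(t),
\end{aligned}
\end{equation}
with state $x(t)\in\RR^n$ and output $y(t)\in\RR^r$. The disturbances $\eta\in\RR^n$, $v(t)\in\RR^m$, and $\mu(t)\in\RR^r$ are unknown, and their sizes are described by positive definite matrices $\Gamma$, $R$, and $Q$. The matrix $A_\sigma$ is the weighted adjacency matrix of a known directed graph with a self-loop at every node. All weights are random and constant in time. The matrices $B$ and $C$ single out the disturbed and the measured nodes.

For a known matrix the problem is solved by the filter of Kalman and Bucy \cite{KB}, which is also the minimum energy estimator of Mortensen \cite{Mor}, see \cite{Wil}. For a finite set of possible matrices, Kunisch and Schr\"oder \cite{KS} compare the filter of the mean system, the mean of the filters, and the minimizer of the expected energy. The last one weights each filter by its precision matrix. They bound the Mahalanobis distance of all three to the filter of the hidden parameter by the spread of the matrices, and they treat risk averse variants in \cite{KS2}. The constants in \cite{KS} depend on the time horizon and on the worst member of the family, and normally distributed parameters are named there as an open direction. A normal distribution puts mass arbitrarily close to unobservable and uncontrollable systems. One therefore has to know whether the solutions of the Riccati equations remain integrable as time grows.

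Structural systems theory answers the almost sure version of this question. By Lin's theorem \cite{Lin}, a network with self-loops is generically observable if every node has one path to a sensor, see also \cite{Cow}. Disjoint paths measure how many node failures this property survives \cite{RA}, and cuts bound the expected distance of a random network to the unobservable ones \cite{BFGP}. On the quantitative side, there are results on the probability that a random system is controllable \cite{OT}, on limiting Gramian spectra of random systems \cite{PR}, and on Riccati solutions under a deterministic controllability margin \cite{Tsi}. Heavy tails of the control energy were observed numerically, for ensembles of random graphs, in \cite{CWWL}. We are not aware of an earlier criterion for the finiteness of the expected Riccati solution.

Our main result, Theorem~\ref{thm:main}, gives such a criterion for every nondegenerate normal distribution of the weights, and for a larger class of densities. Let $\Pi_\sigma$ be the error covariance, let $\ell$ be an unmeasured node, and let $\kappa$ be the largest number of paths from $\ell$ to the sensors that share only the node $\ell$. Then
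\begin{equation*}
\EE\Big[\sup_{t\ge0}\Pi_\sigma(t)_{\ell\ell}^{1/2}\Big]<\infty \iff \kappa\ge2,
\qquad
\EE\Big[\sup_{t\ge0}\Pi_\sigma(t)_{\ell\ell}\Big]<\infty \iff \kappa\ge3 .
\end{equation*}
Neither the mean nor the covariance of the weights enters. By duality, three paths from the inputs characterize a bounded expected precision and a finite expected control energy.

This settles when the error bounds of \cite{KS} have a counterpart that is uniform in time for independent normal perturbations of the weights. Suppose that the nominal system is controllable and observable and that every component of its stationary filter depends on the output. Then the filter of the mean system satisfies such a bound exactly if every undisturbed node is reached by two disjoint paths from the disturbances. For the minimizer of the expected energy the number is three, and without three paths no estimator satisfies the mean square version (Theorem~\ref{thm:error}).

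Necessity comes from Menger's theorem and one nearly unobservable mode. Sufficiency is harder, since it must cover every degeneration of the network, including clusters of eigenvalues. We eliminate all nodes but one, which leaves a B\'ezout equation for $\kappa+1$ polynomials, and solve it by Skoda's division theorem \cite{Sko}. We then integrate over one column of $A_\sigma$, in the spirit of the fractional moment method \cite{AM}. This is done for complex weights. The return to real weights uses the argument that compares real and complex log canonical thresholds \cite{Sai}.

Section~\ref{sec:KF} recalls the facts on the Kalman filter that we need, and Section~\ref{sec:model} describes the model and the estimators. The criterion is proved in Section~\ref{sec:moments} and applied to the estimators in Section~\ref{sec:error}. Examples follow in Section~\ref{sec:examples}.

We write $\|\cdot\|$ for the Euclidean and the spectral norm, $\|\cdot\|_F$ for the Frobenius norm, $\|x\|_M^2=x^\top Mx$, and $\succeq$ for the order of symmetric matrices. The unit vectors are $e_j$. The open unit disc is $\DD$, with area measure $\mathrm{d}^2\lambda$. The letter $c$ denotes positive constants that may change from line to line. They may depend on $n,B,C,\Gamma,R,Q$ and on the exponents involved. They never depend on $t$, on the data, or on the realization of the matrix.

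\section{The Kalman filter}\label{sec:KF}

In this section the matrix $A$ is fixed.

\subsection{The filter equations}

The filter $\hx$ and its covariance $\Pi$ solve
\begin{align}
\dot{\hx} &= A\hx+\Pi C^\top Q^{-1}(y-C\hx), & \hx(0)&=x_0,\label{eq:KF}\\
\dot\Pi &= A\Pi+\Pi A^\top-\Pi C^\top Q^{-1}C\Pi+BRB^\top, & \Pi(0)&=\Gamma.\label{eq:Ric}
\end{align}
For Gaussian disturbances with covariances $\Gamma$, $R$, and $Q$, the entry $\Pi(t)_{\ell\ell}$ is the least mean square error with which $x_\ell(t)$ can be estimated \cite{KB}. The precision matrix $P=\Pi^{-1}$ solves
\begin{equation}\label{eq:Prec}
\dot P=-A^\top P-PA-PBRB^\top P+C^\top Q^{-1}C,\qquad P(0)=\Gamma^{-1}.
\end{equation}
This is \eqref{eq:Ric} after the substitution
\begin{equation}\label{eq:dual}
(A,B,C,\Gamma,R,Q)\mapsto(-A^\top,C^\top,B^\top,\Gamma^{-1},Q^{-1},R^{-1}).
\end{equation}
Variation of constants and the sign of the quadratic terms give
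\begin{equation}\label{eq:growth}
\|\Pi(t)\|+\|P(t)\|\le c(1+t)e^{2t\|A\|}.
\end{equation}

\subsection{The energy}

We collect the data in $d=(x_0,y)$ and put
\[
\|d\|_t^2=\|x_0\|_{\Gamma^{-1}}^2+\int_0^t\|y(s)\|_{Q^{-1}}^2\dd s.
\]
The energy $\mathcal V(t,\xi)$ is the minimum of
\[
\frac12\|x(0)-x_0\|_{\Gamma^{-1}}^2+\frac12\int_0^t\|v\|_{R^{-1}}^2+\|y-Cx\|_{Q^{-1}}^2\dd s
\]
over all solutions of $\dot x=Ax+Bv$ with $x(t)=\xi$. By \cite[Lem.~2.5]{KS},
\begin{equation}\label{eq:value}
2\mathcal V(t,\xi)=\|\xi-\hx(t)\|_{P(t)}^2+\int_0^t\|y-C\hx\|_{Q^{-1}}^2\dd s .
\end{equation}
We use two consequences. The zero trajectory shows $2\mathcal V(t,0)\le\|d\|_t^2$, and hence
\begin{equation}\label{eq:apriori}
\|\hx(t)\|_{P(t)}\le\|d\|_t .
\end{equation}
For $d=0$ we obtain
\begin{equation}\label{eq:Pmin}
\|\xi\|_{P(t)}^2=\min_{\dot x=Ax+Bv,\ x(t)=\xi}\ \|x(0)\|_{\Gamma^{-1}}^2+\int_0^t\|v\|_{R^{-1}}^2+\|Cx\|_{Q^{-1}}^2\dd s .
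\end{equation}

\section{Kalman filtering for uncertain networks}\label{sec:model}

\subsection{Modeling uncertain weights}\label{subsec:model}

Let $V=\{1,\dots,n\}$, and let $\mathcal E\subset V\times V$ contain all pairs $(i,i)$. A pair $(i,j)\in\mathcal E$ is an edge from $j$ to $i$. We denote by $\mathcal X$ and $\mathcal X_\CC$ the spaces of real and of complex matrices $A=(a_{ij})$ with $a_{ij}=0$ for $(i,j)\notin\mathcal E$. The graph is complete if $\mathcal E=V\times V$.

The sets $V_C$ of sensors and $V_B$ of disturbed nodes are nonempty. We assume $r=|V_C|$, $m=|V_B|$, and
\[
\ker C=\operatorname{span}\{e_j: j\notin V_C\},\qquad \operatorname{ran}B=\operatorname{span}\{e_j:j\in V_B\}.
\]
The results on $\Pi$ use only the condition on $C$, and those on $P$ only the condition on $B$.

Throughout, $A_\sigma$ has a density $\rho$ on $\mathcal X$ such that
\begin{equation}\label{eq:density}
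\sup_{A\in\mathcal X}(1+\|A\|)^j\rho(A)<\infty
\quad\text{and}\quad
\inf_{\|A\|\le j}\rho(A)>0\qquad\text{for all }j\in\mathbb N .
\end{equation}
Every nondegenerate normal distribution on $\mathcal X$ qualifies. Upper bounds use only the first condition in \eqref{eq:density}, and lower bounds only the second. The objects of Section~\ref{sec:KF} that belong to $A_\sigma$ carry the index $\sigma$.

\begin{definition}
For $\ell\notin V_C$ let $\kappa_C(\ell)$ be the largest number of directed paths from $\ell$ to $V_C$ of which any two have only the node $\ell$ in common. For $\ell\in V_C$ put $\kappa_C(\ell)=\infty$. Define $\kappa_B(\ell)$ in the same way with paths from $V_B$ to $\ell$.
\end{definition}

By Menger's theorem, a finite $\kappa_C(\ell)$ is the least cardinality of a set $X\subset V\setminus\{\ell\}$ that meets every path from $\ell$ to $V_C$. The set $X$ may contain sensors.

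\subsection{Three estimators}

Let $A_\sigma$ be normally distributed with mean $A_0$. Following \cite{KS}, we denote by $\hx_{\EE}$ the Kalman filter for $A_0$ and put
\[
\hx_\varnothing(t)=\EE[\hx_\sigma(t)],\qquad
\hx_{\mathrm E}(t)=\EE[P_\sigma(t)]^{-1}\,\EE[P_\sigma(t)\hx_\sigma(t)].
\]
For each finite $t$ these expectations exist by \eqref{eq:growth} and \eqref{eq:apriori}. By \eqref{eq:value}, the vector $\hx_{\mathrm E}(t)$ minimizes both the expected energy $\EE[\mathcal V_\sigma(t,\xi)]$ and $\EE\|\xi-\hx_\sigma(t)\|_{P_\sigma(t)}^2$. It is thus the orthogonal projection of $\hx_\sigma(t)$ onto the constants, and \eqref{eq:apriori} yields
\begin{equation}\label{eq:proj}
\EE\|\hx_{\mathrm E}(t)\|_{P_\sigma(t)}^2\le\EE\|\hx_\sigma(t)\|_{P_\sigma(t)}^2\le\|d\|_t^2 .
\end{equation}
If the expectation is replaced by the average over $N$ independent samples, we write $\hx_{\mathrm E}^N$. This is the estimator of \cite{KS} for the sampled family, and it satisfies \eqref{eq:proj} with the sample average.

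\section{Moments of the covariance and the precision}\label{sec:moments}

For $A\in\CC^{n,n}$ and $x\in\CC^n$ let $\mathcal O(A)x$ be the vector with entries $(A^jx)_u$, where $0\le j<n$ and $u\in V_C$. The observability constant of the node $\ell$ is
\[
\beta_\ell(A)=\sup\{|x_\ell| : x\in\CC^n,\ \|\mathcal O(A)x\|\le1\}\in(0,\infty].
\]
It is lower semicontinuous, it is at most $1$ for $\ell\in V_C$, and
\begin{equation}\label{eq:scale}
\beta_\ell(sA)\le\beta_\ell(A)\qquad\text{for } s\ge1 .
\end{equation}
We put $\mathcal B=\{A\in\mathcal X_\CC:\|A\|_F\le\frac14\}$ and $\nu=n^2$.

\subsection{Technical preparations}

We first bound the covariance by the observability constant.

\begin{lemma}\label{lem:window}
Let $A\in\RR^{n,n}$. For $0<\tau\le(1+\|A\|)^{-1}$ and $\xi\in\RR^n$ we have
\begin{equation}\label{eq:window}
\|\mathcal O(A)\xi\|^2\le c\,\tau^{1-2n}\int_0^\tau\|Ce^{-sA}\xi\|^2\dd s .
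\end{equation}
Moreover, $\sup_{t\ge0}\Pi(t)_{\ell\ell}\le c(1+\|A\|)^{2n-1}(1+\beta_\ell(A)^2)$.
\end{lemma}

\begin{proof}
For $u\in V_C$ the function $\psi(s)=(e^{-s\tau A}\xi)_u$ solves the scalar differential equation of order $n$ given by the characteristic polynomial of $-\tau A$. Its coefficients lie in a fixed compact set. The integral $\int_0^1\psi^2\dd s$ is continuous in the coefficients and the initial values, and it is positive for nonzero initial values. By compactness, $\sum_{j<n}|\psi^{(j)}(0)|^2\le c\int_0^1\psi^2\dd s$. Rescaling gives \eqref{eq:window}.

Now let $\tau=(1+\|A\|)^{-1}$ and recall that $\Pi(t)_{\ell\ell}=\max\{\xi_\ell^2:\|\xi\|_{P(t)}\le1\}$. For such a $\xi$ let $(x,v)$ be the minimizer in \eqref{eq:Pmin}. If $t\le\tau$, variation of constants gives $\|\xi\|\le c$. If $t>\tau$, it gives $\|x(t-s)-e^{-sA}\xi\|\le c$ for $0\le s\le\tau$, so the integral in \eqref{eq:window} is at most $c$. The claim follows from the definition of $\beta_\ell$.
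\end{proof}

The observability constant is in turn bounded by any holomorphic solution of a linear equation.

\begin{lemma}\label{lem:contour}
Let $A\in\mathcal B$ and $\ell\notin V_C$. Let $z\colon\DD\to\CC^{1,n}$ be holomorphic with
\[
z(\lambda)(\lambda I-A)e_j=\delta_{j\ell}\qquad\text{for all } j\notin V_C,\ \lambda\in\DD .
\]
Then $\beta_\ell(A)\le c\max_{|\lambda|=1/2}\|z(\lambda)\|$.
\end{lemma}

\begin{proof}
We have $z(\lambda)(\lambda I-A)=e_\ell^\top+\sum_{u\in V_C}b_u(\lambda)e_u^\top$ with $|b_u|\le2\|z\|$. Apply both sides to $(\lambda I-A)^{-1}x$ and integrate over $|\lambda|=\frac12$. The left side gives zero, so
\[
x_\ell=-\frac1{2\pi\mathrm i}\sum_{u\in V_C}\oint b_u(\lambda)\,e_u^\top(\lambda I-A)^{-1}x\dd\lambda .
\]
By the Cayley--Hamilton theorem, $(\lambda I-A)^{-1}=\sum_{j<n}\gamma_j(\lambda)A^j$. On the circle $|\det(\lambda I-A)|\ge4^{-n}$, and so $|\gamma_j|\le c$. Hence $|x_\ell|\le c\max\|z\|\,\|\mathcal O(A)x\|$.
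\end{proof}

The next lemma will eliminate the nodes other than $\ell$. Its constant does not depend on how degenerate they are. For a matrix $K$ we denote by $K_F$ the submatrix with columns in $F$.

\begin{lemma}\label{lem:kernel}
Let $1\le k\le n'\le n$. Let $M(\lambda)$ be an $n'\times(n'-k)$ matrix polynomial of degree at most one with $\|M(\lambda)\|\le3$ for $|\lambda|\le2$. For a set $F$ of $k$ rows let $D_F(\lambda)$ be the determinant of $M(\lambda)$ with these rows deleted, and suppose that some $D_F$ is not the zero polynomial. Then there is a $k\times n'$ matrix polynomial $K$ of degree less than $\nu$ with $KM=0$ such that, for all $F$ and all $\lambda\in\DD$,
\[
\|K(\lambda)\|\le\tfrac12,\qquad|\det K_F(\lambda)|\ge c\,|D_F(\lambda)| .
\]
The constant depends only on $n$.
\end{lemma}

\begin{proof}
For $k=n'$ we have $D_F=1$ and take $K=\frac12I$. Let $k<n'$. By the Smith normal form, the polynomial left kernel of $M$ is a direct summand of rank $k$. Choose a row reduced basis $K^0$ of it. The sum of its row degrees then equals the largest degree of its $k\times k$ minors \cite{For}. Complete $K^0$ by further rows to a unimodular matrix $W$. Then $WM=\binom0H$ with $H$ square. Apply $W$ to the square matrix formed by the columns $e_i$, $i\in F$, and those of $M$. Taking determinants gives
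\begin{equation}\label{eq:minors}
D_F=\pm\,\chi\det K^0_F\quad\text{for all }F,\qquad \chi=\det H/\det W .
\end{equation}
Here $\chi$ is a nonzero polynomial. In particular $\deg K^0\le n'-k$.

The matrix $K^0(\lambda)$ has full rank for every $\lambda$, so $K^0(K^0)^*$ is a positive definite trigonometric polynomial on $|\lambda|=2$. By the matrix Fej\'er--Riesz theorem \cite{DR} it equals $LL^*$ there, where $L$ is a matrix polynomial of degree at most $n'-k$ that is invertible for $|\lambda|\le2$. Put $K^1=L^{-1}K^0$. Its rows are orthonormal on the circle. Thus $\|K^1\|\le1$ inside, and $\sum_F|\det K_F^1|^2=1$ on the circle by the Cauchy--Binet formula. By \eqref{eq:minors},
\[
|\chi\det L|^2=\sum_F|D_F|^2\le c\qquad\text{for }|\lambda|=2 .
\]
The bound extends to the interior by the maximum principle. Hence $|\det K^1_F|\ge c|D_F|$ for $|\lambda|\le2$.

Finally, $\det L$ has at most $\nu$ zeros, all of modulus greater than $2$. So $2^{-\nu}\le|\det L(\lambda)/\det L(0)|\le2^\nu$ on $\DD$. The matrix
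\[
K=2^{-\nu-1}\frac{\det L}{\det L(0)}K^1=\frac{2^{-\nu-1}}{\det L(0)}\operatorname{adj}(L)K^0
\]
is a polynomial of degree at most $k(n'-k)<\nu$ and has the required properties.
\end{proof}

What remains after the elimination is a B\'ezout equation $wf=1$. Its solutions can be much larger than $1/\min\|f\|$. For $f=(\lambda^j,(\lambda-\delta)^j)^\top$ the minimum is of order $\delta^j$, while $w$ is at least of order $\delta^{1-2j}$. We therefore bound $w$ by an integral.

We use Skoda's theorem \cite[Th\'eor\`eme~1]{Sko} in one variable. It states that for $k\ge2$, $\alpha>1$, and holomorphic $f\colon\DD\to\CC^k$ there is a holomorphic $w\colon\DD\to\CC^{1,k}$ with $wf=1$ and
\begin{equation}\label{eq:skoda}
\int_\DD\|w\|^2\|f\|^{-2\alpha}\dd^2\lambda\le\frac\alpha{\alpha-1}\int_\DD\|f\|^{-2\alpha-2}\dd^2\lambda,
\end{equation}
provided that the right side is finite. For $q>2$ put
\[
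\pi(q)=\frac{q-2}2\quad\text{if }q\le4,\qquad\pi(q)=\frac{\nu q-2}{4\nu-2}\quad\text{if }q\ge4 .
\]

\begin{lemma}\label{lem:bezout}
Let $2\le k\le n$, $q>2$, and $0<p<\pi(q)$. Let $f$ be a $\CC^k$-valued polynomial of degree at most $\nu$ with $\|f\|\le1$ on $\DD$ and $J=\int_\DD\|f\|^{-q}\dd^2\lambda<\infty$. Then there is a holomorphic $w\colon\DD\to\CC^{1,k}$ with $wf=1$ and
\[
\max_{|\lambda|=1/2}\|w(\lambda)\|^{2p}\le cJ .
\]
\end{lemma}

\begin{proof}
Let $\phi\le1$ and $\delta$ be the maximum and the minimum of $\|f\|$ on $\overline\DD$. Bernstein's inequality gives $\|f'\|\le\nu$ there. Since $q>2$ and $J<\infty$, it follows that $\delta>0$. Note also that $J\ge1$. For $\alpha>1$, the mean value inequality and \eqref{eq:skoda} provide a solution $w$ with
\begin{equation}\label{eq:wbound}
\max_{|\lambda|=1/2}\|w\|^2\le c\,\phi^{2\alpha}\int_\DD\|f\|^{-2\alpha-2}\dd^2\lambda .
\end{equation}

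Let $q\le4$. We have $\|f\|\le(\nu+1)\delta$ on a subset of $\DD$ of area at least $c\delta^2$, so $J\ge c\delta^{2-q}$. The right side of \eqref{eq:wbound} is therefore at most $c\delta^{q-2\alpha-2}J\le cJ^{2\alpha/(q-2)}$. It remains to choose $\alpha>1$ with $2\alpha p\le q-2$.

Let $q>4$, and put $u=\phi/\|f\|$. We claim that $\int_\DD u^\gamma\dd^2\lambda\le c$ for fixed $0<\gamma<2/\nu$. Some component of $f$ has maximum modulus at least $\phi/\sqrt k$. If $\zeta_i$ are its zeros, then
\[
u(\lambda)\le\sqrt k\prod_i\frac{1+|\zeta_i|}{|\lambda-\zeta_i|}.
\]
There are at most $\nu$ factors. Since $\nu\gamma<2$, the integral of the $\nu\gamma$-th power of each factor is bounded uniformly in $\zeta_i$. H\"older's inequality proves the claim.

Take $\alpha>1$ with $2\alpha+2<q$, and define $\theta\in(0,1)$ by $2\alpha+2=(1-\theta)\gamma+\theta q$. By H\"older's inequality, the right side of \eqref{eq:wbound} is
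\[
c\,\phi^{-2}\int_\DD u^{2\alpha+2}\dd^2\lambda\le c\,\phi^{-2}\Big(\int_\DD u^q\dd^2\lambda\Big)^\theta=c\,\phi^{\theta q-2}J^\theta\le cJ^\theta .
\]
In the last step we used $\theta q\ge2\alpha+2-\gamma>2$. As $\alpha\downarrow1$ and $\gamma\uparrow2/\nu$, the number $1/\theta=(q-\gamma)/(2\alpha+2-\gamma)$ tends to $\pi(q)$. So we can arrange that $p\theta\le1$.
\end{proof}

The integration over the weights rests on an elementary estimate.

\begin{lemma}\label{lem:ball}
For $G\in\CC^{k,k}$, $b\in\CC^k$, and $0<q<2k$ we have
\[
\int_{\{a\in\CC^k:\|a\|\le1\}}\|Ga+b\|^{-q}\dd a\le c\,|\det G|^{-q/k}.
\]
\end{lemma}

\begin{proof}
We may assume that $s_0=|\det G|^{1/k}>0$. The part of the ball on which $\|Ga+b\|<s$ has measure at most $c\min\{1,(s/s_0)^{2k}\}$. Integrate this bound against $qs^{-q-1}\dd s$.
\end{proof}

The last preparation leads from complex to real weights, compare \cite{Sai}.

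\begin{lemma}\label{lem:real}
If $p>0$ and $\int_{\mathcal B}\beta_\ell^{2p}\dd A<\infty$, then $\beta_\ell^p$ is locally integrable on $\mathcal X$.
\end{lemma}

\begin{proof}
By \eqref{eq:scale}, $\beta_\ell^{2p}$ is locally integrable on $\mathcal X_\CC$. Let $s$ be the maximal rank of $\mathcal O(A)$ on $\mathcal X_\CC$, and let $\widetilde{\mathcal O}(A)$ arise by appending the row $e_\ell^\top$. This row lies in the row space of $\mathcal O(A)$ wherever $\beta_\ell$ is finite. Hence $\widetilde{\mathcal O}$ has rank at most $s$ almost everywhere, and thus everywhere. Let $\mathbf p$ and $\mathbf q$ be the vectors of $s\times s$ minors of $\widetilde{\mathcal O}$ and $\mathcal O$. Their entries are real polynomials in $A$. Where $\mathbf q\ne0$, the Cauchy--Binet formula and the determinant formula for a rank one update on $\operatorname{ran}\mathcal O^*$ give
\[
\|\mathbf p\|^2/\|\mathbf q\|^2=1+e_\ell^\top(\mathcal O^*\mathcal O)^+e_\ell=1+\beta_\ell^2=:\varphi^2 .
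\]

We apply Hironaka's principalization theorem over $\RR$, see \cite{Hir} and \cite[Ch.~3]{Kol}, to the product of the ideals generated by $\mathbf p$ and by $\mathbf q$. It provides a smooth variety $Y$ and a proper birational morphism $\Psi$ from $Y$ to the affine space of weights, both defined over $\RR$. The pullback of the product is the ideal of a simple normal crossing divisor, and $\Psi$ is an isomorphism off this divisor.

Near a real point of $Y$ there are thus coordinates $u_i$, defined over $\RR$, in which the product is generated by a monomial. Each of its two factors is then invertible and hence generated by a monomial as well. The Jacobian determinant of $\Psi$ vanishes only on the divisor, so it is a monomial times a unit. On a complex neighborhood of the point, $\varphi\circ\Psi$ and $|\det\Psi'|$ are therefore comparable to $\prod|u_i|^{b_i}$ and $\prod|u_i|^{k_i}$ with integers $b_i$ and $k_i$.

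The integrability of $\varphi^{2p}$ on the complex side forces $2pb_i+2k_i>-2$ for all $i$. Hence $\prod|u_i|^{pb_i+k_i}$ is integrable on a real neighborhood. The real preimage of a compact set is compact, so finitely many such neighborhoods cover it. A change of variables concludes the proof.
\end{proof}

\subsection{Integrability of the observability constant}

For $\kappa\ge1$ define
\begin{equation}\label{eq:pstar}
p_*(\kappa)=\pi(2\kappa+2)=\frac{\kappa+1}2+\frac{\kappa-1}{4n^2-2},\qquad p_*(\infty)=\infty .
\end{equation}
The small second summand is essential, because it makes $p_*(3)$ larger than $2$.

\begin{proposition}\label{prop:paths}
If $1\le\kappa=\kappa_C(\ell)<\infty$ and $0<p<p_*(\kappa)$, then $\int_{\mathcal B}\beta_\ell^{2p}\dd A<\infty$.
\end{proposition}

\begin{proof}
Put $k=\kappa+1$ and choose $q\in(2,2k)$ with $p<\pi(q)$. Fix $\kappa$ simple paths from $\ell$ to $V_C$ that share only $\ell$. Let $U$ be the set of their endpoints. Let $F$ consist of $\ell$ and its $\kappa$ successors on these paths. Let $M(\lambda)$ be the $n\times(n-k)$ matrix formed by the columns of $\lambda I-A$ outside $U\cup\{\ell\}$, and let $D=D_F$ be its minor as in Lemma~\ref{lem:kernel}.

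We first show that
\begin{equation}\label{eq:Dint}
\int_{\{|a_{ij}|\le1\}}|D(\lambda)|^{-q/k}\dd A\le c\qquad\text{for all }\lambda\in\DD .
\end{equation}
Match a column $j$ of $M$ with the row of its successor if $j$ lies on one of the paths, and with the row $j$ otherwise. This is a bijection from the columns of $M$ to the rows outside $F$. Every matched position belongs to $\mathcal E$, since all self-loops are present. The determinant $D$ is affine in each weight, and its mixed derivative with respect to all matched weights is $\pm1$. By Lemma~\ref{lem:ball} in dimension one and $q/k<2$, integration over one matched weight replaces $|D|^{-q/k}$, up to a constant, by the same power of the corresponding derivative. Repeating this for all matched weights proves \eqref{eq:Dint}.

The weights $a=(a_{i\ell})_{i\in F}\in\CC^k$ are free parameters and do not occur in $M$. Fix all other weights. Apart from a null set we have $D\not\equiv0$, and Lemma~\ref{lem:kernel} yields a matrix $K$ that does not depend on $a$. Put
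\[
f(\lambda)=K(\lambda)(\lambda I-A)e_\ell=-K_F(\lambda)a+b(\lambda),
\]
where $b$ does not depend on $a$. For $A\in\mathcal B$ the polynomial $f$ has degree at most $\nu$ and norm at most $1$ on $\DD$. If $wf=1$, then $z=wK$ satisfies the hypothesis of Lemma~\ref{lem:contour}, because $KM=0$ and $U\subset V_C$. Lemma~\ref{lem:bezout} therefore gives
\[
\beta_\ell(A)^{2p}\le c\int_\DD\|K_F(\lambda)a-b(\lambda)\|^{-q}\dd^2\lambda .
\]
We integrate over those $a$ for which $A\in\mathcal B$. By Lemmas~\ref{lem:ball} and~\ref{lem:kernel},
\[
\int\beta_\ell(A)^{2p}\dd a\le c\int_\DD|\det K_F(\lambda)|^{-q/k}\dd^2\lambda\le c\int_\DD|D(\lambda)|^{-q/k}\dd^2\lambda .
\]
The outer terms do not involve $K$, so no measurable choice of $K$ is needed. Integration over the other weights and \eqref{eq:Dint} finish the proof.
\end{proof}

For the complete graph we have $\kappa_C(\ell)=r$ at every unmeasured node, and unitary invariance gives the full range of exponents.

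\begin{proposition}\label{prop:complete}
If the graph is complete, $\ell\notin V_C$, and $0<p<r$, then $\int_{\mathcal B}\beta_\ell^{2p}\dd A<\infty$.
\end{proposition}

\begin{proof}
Let $V_C=\{1,\dots,r\}$ and $\beta(A)=\sup\{\|x\|:\|\mathcal O(A)x\|\le1\}$. Then $\beta_\ell\le\beta\le\sum_j\beta_j$. Both $\beta$ and $\mathcal B$ are invariant under unitary changes of the last $n-r$ coordinates. We use the integration formula for the Schur decomposition \cite[Sec.~6.3]{HKPV}. Up to a constant, it allows us to restrict the integral of $\beta^{2p}$ to matrices whose block $(a_{ij})_{i,j>r}$ is upper triangular, with the weight $\prod_{r<i<j}|\lambda_i-\lambda_j|^2$, where $\lambda_j=a_{jj}$.

For $j>r$ let $M_j$ be the submatrix of $\lambda I-A$ with rows $1,\dots,j-1$ and columns $r+1,\dots,j-1$. Its minor for $F=V_C$ is $D_j(\lambda)=\prod_{r<i<j}(\lambda-\lambda_i)$. Choose $K_j$ by Lemma~\ref{lem:kernel}, depending only on $M_j$, and put
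\[
f_j(\lambda)=-K_j(\lambda)(a_{ij})_{i<j},\qquad\gamma_j=\|f_j(\lambda_j)\|^{-1}\ge1 .
\]
Suppose that all $\gamma_j$ are finite, and let $w_j=\gamma_j^2f_j(\lambda_j)^*$. The polynomial row
\[
z_j(\lambda)=\Big(w_jK_j(\lambda),\ \frac{1-w_jf_j(\lambda)}{\lambda-\lambda_j},\ 0,\dots,0\Big)
\]
satisfies $z_j(\lambda I-A)e_i=\delta_{ij}$ for $r<i\le j$, and $\|z_j\|\le c\gamma_j$ on $|\lambda|=\frac12$. Starting from $j=n$, define
\[
\tilde z_j=z_j-\sum_{i>j}\big(z_j(\lambda I-A)e_i\big)\tilde z_i .
\]
Then $\tilde z_j(\lambda I-A)e_i=\delta_{ij}$ for all $i>r$, and $\|\tilde z_j\|\le c\prod_{i\ge j}\gamma_i$ on the circle. Lemma~\ref{lem:contour} gives $\beta\le c\prod_{j>r}\gamma_j$.

The number $\gamma_j$ depends only on the columns $r+1,\dots,j$ of $A$. By Lemmas~\ref{lem:ball} and~\ref{lem:kernel}, the integral of $\gamma_j^{2p}$ over $(a_{ij})_{i\le r}$ is at most $c|D_j(\lambda_j)|^{-2p/r}$. This bound depends only on the diagonal. Integrating in the order $j=n,\dots,r+1$, we are left with $c\prod_{r<i<j}|\lambda_i-\lambda_j|^{-2p/r}$. Its product with the weight is bounded, because $p<r$.
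\end{proof}

\subsection{A nearly unobservable mode}

For $\omega\ge1$, $p>0$, and $p\ge\kappa$ we put $h(t)=t$ if $p=\kappa$, and $h(t)=e^{\omega(p-\kappa)t}$ if $p>\kappa$.

\begin{lemma}\label{lem:lower}
Let $\kappa=\kappa_C(\ell)<\infty$ and $\omega\ge1$. There are a cube $\mathcal U\subset\mathcal X$ and continuous maps $x,g\colon\mathcal U\to\RR^n$ with the following properties, where the constants may depend on $\omega$.
\begin{enumerate}
\item For $A\in\mathcal U$, the vector $x=x(A)$ is an eigenvector of $A$ with an eigenvalue $\lambda>\omega$. It satisfies $x_\ell=1$, $\|x\|\le2$, and $\|Cx\|\le c\|g\|_\infty$.
\item For $A\in\mathcal U$ and $t\ge0$ we have $\Pi(t)\succeq c\,(e^{-\omega t}+\|g\|_\infty)^{-2}xx^\top$.
\item For $p>0$ with $p\ge\kappa$, $t\ge1$, and $\xi\in\RR^n$ we have
\[
\int_{\mathcal U}\frac{|x^\top\xi|^p}{(e^{-\omega t}+\|g\|_\infty)^p}\dd A\ge c\,h(t)|\xi_\ell|^p .
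\]
\end{enumerate}
\end{lemma}

\begin{proof}
Let $X\subset V\setminus\{\ell\}$ have $\kappa$ elements and meet every path from $\ell$ to $V_C$. Let $S$ be the set of nodes that can be reached from $\ell$ without meeting $X$. Then $S$ contains $\ell$ and no sensor, and every edge that leaves $S$ ends in $X$.

Put $A^\circ=2\omega e_\ell e_\ell^\top$. Every matrix $A$ in a small ball about $A^\circ$ in $\RR^{n,n}$ has exactly one eigenvalue with real part above $\omega$, and this eigenvalue is real and simple. The eigenvector $x(A)$ with $x_\ell=1$ is Lipschitz continuous on the ball and has norm at most $2$. Let $\mathcal U=A^\circ+[-\delta,\delta]^{\mathcal E}$, with $\delta\le1/(2n)$ so small that all matrices below lie in the ball.

For $A\in\mathcal U$ let $A_S$ arise by setting the entries outside $S\times S$ to zero. The vector $w=x(A_S)$ is supported in $S$, so $Cw=0$. The vector $g=(A-A_S)w$ is supported in $X$. Since $(A-ge_\ell^\top)w=A_Sw$, we have $w=x(A-ge_\ell^\top)$. Hence $\|x(A)-w\|\le c\|g\|_\infty$, which proves (i).

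Insert the trajectory $s\mapsto e^{\lambda(s-t)}x$ with $v=0$ into \eqref{eq:Pmin}. This gives $\|x\|_{P(t)}\le c(e^{-\omega t}+\|g\|_\infty)$. Now (ii) follows from $|x^\top\xi|\le\|x\|_{P(t)}\|\xi\|_{\Pi(t)}$.

For (iii) equip $\mathcal U$ with the uniform distribution. Given $A_S$, the variables $g_i=\sum_{j\in S}a_{ij}w_j$, $i\in X$, are independent, symmetric, and unimodal, with values in $[-1,1]$. So $\|g\|_\infty\le s$ has probability at least $s^\kappa$ for $0<s\le1$. With $s_0=e^{-\omega t}$ we obtain
\begin{equation}\label{eq:gint}
\int_{\mathcal U}(s_0+\|g\|_\infty)^{-p}\dd A\ge c\int_{s_0}^1s^{\kappa-p-1}\dd s\ge c\,h(t).
\end{equation}
Let $Z=I-2e_\ell e_\ell^\top$. The map $A\mapsto ZAZ$ preserves $\mathcal U$ and its measure. It sends $g$ to $-Zg$ and $x$ to $-Zx=2e_\ell-x$. One of the numbers $|x^\top\xi|$ and $|(2e_\ell-x)^\top\xi|$ is at least $|\xi_\ell|$. Averaging over this symmetry and using \eqref{eq:gint} proves (iii).
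\end{proof}

\subsection{The criterion}

We can now prove the main result. From here on constants may also depend on the distribution, unless stated otherwise.

\begin{theorem}\label{thm:main}
In the setting of Subsection~\ref{subsec:model} let $\ell\in V$, $\kappa=\kappa_C(\ell)$, and $p>0$.
\begin{enumerate}
\item If $p\ge\kappa$, then for every $\omega\ge1$ there is $c>0$ with
\[
\EE\|\xi\|_{\Pi_\sigma(t)}^p\ge c\,h(t)|\xi_\ell|^p\qquad\text{for all }t\ge1,\ \xi\in\RR^n .
\]
In particular $\EE[\Pi_\sigma(t)_{\ell\ell}^{p/2}]\to\infty$ as $t\to\infty$.
\item If $\kappa\ge1$ and $p<p_*(\kappa)$, or if the graph is complete and $p<\kappa$, then
\begin{equation}\label{eq:finite}
\EE\Big[\sup_{t\ge0}\Pi_\sigma(t)_{\ell\ell}^{p/2}\Big]<\infty .
\end{equation}
\end{enumerate}
Consequently, \eqref{eq:finite} is equivalent to $\kappa>p$ for every graph if $p\le\frac32$ or $p=2$, and for every $p$ if the graph is complete. The same statements hold for $P_\sigma$ with $\kappa=\kappa_B(\ell)$.
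\end{theorem}

\begin{proof}
Assertion (i) follows from Lemma~\ref{lem:lower}, since $\rho$ is bounded below on $\mathcal U$.

In the situation of (ii), the function $\beta_\ell^p$ is locally integrable on $\mathcal X$. This is trivial for $\ell\in V_C$. Otherwise it follows from Proposition~\ref{prop:paths} or~\ref{prop:complete} and Lemma~\ref{lem:real}. By \eqref{eq:scale}, the integral of $(1+\beta_\ell)^p$ over the ball of radius $s\ge1$ in $\mathcal X$ is at most $cs^{|\mathcal E|}$. We insert the bound of Lemma~\ref{lem:window} and sum over dyadic shells. The sum converges by the decay in \eqref{eq:density}.

The equivalences follow from $p_*(1)=1$, $p_*(2)>\frac32$, $p_*(3)>2$, and the monotonicity of $p_*$. The substitution \eqref{eq:dual} reverses all edges, exchanges $V_B$ and $V_C$, and preserves \eqref{eq:density}. This gives the statements on $P_\sigma$.
\end{proof}

For $\kappa_C(\ell)\le2$ and Gaussian disturbances, the mean square error of every estimator of $x_\ell(t)$ thus tends to infinity, even if the estimator is told the value of $A_\sigma$. The same proof gives a version of Lin's theorem for the control energy.

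\begin{corollary}\label{cor:energy}
Let $T>0$. In the setting of Subsection~\ref{subsec:model}, the least energy $\int_0^T\|v\|^2\dd s$ that steers $\dot x=A_\sigma x+Bv$ from $0$ to $e_\ell$ in time $T$ has finite expectation if and only if $\kappa_B(\ell)\ge3$.
\end{corollary}

\begin{proof}
After the substitution \eqref{eq:dual}, this energy is
\[
\sup\Big\{\xi_\ell^2:\int_0^T\|Ce^{-sA}\xi\|^2\dd s\le1\Big\}.
\]
By \eqref{eq:window} with $\tau=\min\{1,T\}/(1+\|A\|)$ it is at most $c(1+\|A\|)^{2n-1}\beta_\ell^2$, with $c$ depending on $T$. With three paths this is integrable, as shown above. With at most two paths we test with the eigenvector of Lemma~\ref{lem:lower}(i). The energy is then at least $c\|g\|_\infty^{-2}$ on $\mathcal U$, which is not integrable by \eqref{eq:gint}.
\end{proof}

\section{Error analysis}\label{sec:error}

We return to the estimators of Section~\ref{sec:model}.

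\subsection{Collapse of the energy minimizer}

A nearly uncontrollable stable mode has a very large precision, and its estimate is close to zero. At a node without three paths, such models eventually dominate the weighted mean.

\begin{theorem}\label{thm:collapse}
Let $A_\sigma$ have a nondegenerate normal distribution on $\mathcal X$, and let $\kappa_B(\ell)\le2$. Put $\vartheta(t)=t^{-1/2}$ if $\kappa_B(\ell)=2$. If $\kappa_B(\ell)\le1$, put $\vartheta(t)=e^{-\alpha t}$ with any $\alpha>0$. Then there is $c>0$ such that
\begin{equation}\label{eq:collapse}
|\hx_{\mathrm E,\ell}(t)|\le c\,\vartheta(t)\|d\|_t\qquad\text{for all }t\ge1\text{ and all data }d .
\end{equation}
For every $T\ge1$, the sampled estimator satisfies almost surely
\[
\limsup_{N\to\infty}\ \sup_{t\ge T}\ \sup_{\|d\|_t\le1}|\hx^N_{\mathrm E,\ell}(t)|\le c\,\vartheta(T).
\]
\end{theorem}

\begin{proof}
Theorem~\ref{thm:main}(i) for $P_\sigma$, with $p=2$ and large $\omega$, gives $\EE[P_\sigma(t)]\succeq c\,\vartheta(t)^{-2}e_\ell e_\ell^\top$. Together with \eqref{eq:proj} this is \eqref{eq:collapse}.

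The lower bound in Lemma~\ref{lem:lower}(ii) increases with $t$. So there is a bounded random matrix $Y_\sigma\succeq0$ with $P_\sigma(t)\succeq Y_\sigma$ for all $t\ge T$ and $\EE[Y_\sigma]\succeq c\,\vartheta(T)^{-2}e_\ell e_\ell^\top$. Almost surely, the sample averages of $Y_\sigma$ vanish on the kernel of $\EE[Y_\sigma]$ and converge to $\EE[Y_\sigma]$. They therefore dominate $\frac12\EE[Y_\sigma]$ for large $N$. The sampled version of \eqref{eq:proj} concludes the proof.
\end{proof}

Thus $\hx_{\mathrm E,\ell}(t)\to0$ for every square integrable output. If $\kappa_B(\ell)\le1$, this holds for every output of at most exponential growth, and in particular for the output of an unstable true system with square integrable disturbances.

\subsection{Error estimates uniform in time}

In this subsection
\[
A_\sigma=A_0+\varepsilon\sigma,\qquad0<\varepsilon\le1,
\]
where $A_0\in\mathcal X$ and $\sigma$ is standard normal on $\mathcal X$. We assume that $(A_0,B)$ is controllable and that $(C,A_0)$ is observable. Constants may depend on $A_0$. They do not depend on $\varepsilon$ unless this is indicated.

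Let $\Pi_0$ be the covariance for $A_0$, and put $G=C^\top Q^{-1}C$. By \cite{KB}, $\Pi_0(t)$ converges to a positive definite matrix $\Pi_\infty$, and $F_\infty=A_0-\Pi_\infty G$ is Hurwitz. We call the node $\ell$ \emph{responsive} if $s\mapsto e_\ell^\top e^{sF_\infty}\Pi_\infty C^\top$ does not vanish identically. This says that the $\ell$-th component of the stationary nominal filter depends on the output.

Near $A_0$ we use a standard perturbation estimate.

\begin{lemma}\label{lem:local}
There is $\delta>0$ such that $\varepsilon\|\sigma\|_F\le\delta$ implies, for all $t\ge0$,
\[
\|\Pi_\sigma(t)\|+\|P_\sigma(t)\|\le c,\qquad\|\hx_\sigma(t)-\hx_\EE(t)\|\le c\,\varepsilon\|\sigma\|_F\|d\|_t .
\]
\end{lemma}

\begin{proof}
The matrix $F(t)=A_0-\Pi_0(t)G$ converges to $F_\infty$, so it generates an exponentially stable evolution. With $\Delta=\varepsilon\sigma$, the difference $Y=\Pi_\sigma-\Pi_0$ solves
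\[
\dot Y=FY+YF^\top-YGY+\Delta(\Pi_0+Y)+(\Pi_0+Y)\Delta^\top,\qquad Y(0)=0 .
\]
Hence $\psi(t)=\max_{s\le t}\|Y(s)\|$ satisfies $\psi\le c\psi^2+c\|\Delta\|(1+\psi)$. For small $\delta$, continuity gives $\psi\le c\|\Delta\|$. Since $\Pi_0$ and its inverse are bounded, the first estimate follows. The difference $e=\hx_\sigma-\hx_\EE$ solves
\[
\dot e=(F+\Delta-YG)e+\Delta\hx_\EE+YC^\top Q^{-1}(y-C\hx_\EE),\qquad e(0)=0 .
\]
For small $\delta$ the homogeneous part is uniformly exponentially stable, by Gronwall's lemma. By \eqref{eq:apriori} we have $\|\hx_\EE(s)\|\le c\|d\|_t$ for $s\le t$. Variation of constants and the Cauchy--Schwarz inequality give the second estimate.
\end{proof}

An estimator is now any map from $(t,d)$ to $\RR^n$. It may be nonlinear and may depend on $A_0$ and $\varepsilon$, but not on $\sigma$. For $p\in\{1,2\}$ its error is
\[
\mathcal R_p(\hx)=\sup_{t\ge0}\ \sup_{\|d\|_t\le1}\Big(\EE\|\hx(t)-\hx_\sigma(t)\|_{P_\sigma(t)}^p\Big)^{1/p}.
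\]
The expected error bounds of \cite[Sec.~4.2]{KS} correspond to $p=1$ on a finite horizon.

\begin{theorem}\label{thm:error}
Under the assumptions of this subsection, the following holds for $p\in\{1,2\}$.
\begin{enumerate}
\item If $\kappa_B(\ell)>p$ for all $\ell$, then $\mathcal R_p(\hx_\EE)\le c\varepsilon$. If $\kappa_B(\ell)\ge3$ for all $\ell$, then $\mathcal R_1(\hx_{\mathrm E})\le\mathcal R_2(\hx_{\mathrm E})\le c\varepsilon$.
\item Let $\ell$ be responsive. There are $c_0,\varepsilon_0>0$ such that for all $\varepsilon\le\varepsilon_0$ the following is true. If $\kappa_B(\ell)\le p$, then $\mathcal R_p(\hx)\ge c_0$ for every estimator $\hx$. If $\kappa_B(\ell)\le2$, then $\mathcal R_1(\hx_{\mathrm E})\ge c_0$.
\item If $\kappa_C(\ell)>p$ for all $\ell$, then $(\EE\|\hx_\varnothing(t)-\hx_\sigma(t)\|^p)^{1/p}\le c\varepsilon\|d\|_t$ for all $t\ge0$ and all data.
\end{enumerate}
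\end{theorem}

\begin{proof}
Let $\|d\|_t\le1$, and let $\Omega$ be the event $\varepsilon\|\sigma\|_F\le\delta$. Denote the density of $A_\sigma$ by $\rho_\varepsilon$. For $\|A-A_0\|_F>\delta$ we have
\begin{equation}\label{eq:ratio}
\frac{\rho_\varepsilon(A)}{\rho_1(A)}\le\varepsilon^{-|\mathcal E|}e^{-\delta^2(\varepsilon^{-2}-1)/2}\le c\varepsilon^2 .
\end{equation}

(i) On $\Omega$, Lemma~\ref{lem:local} bounds $\|\hx_\EE(t)-\hx_\sigma(t)\|_{P_\sigma(t)}$ by $c\varepsilon\|\sigma\|_F$. Off $\Omega$, this distance is at most $1+c\sup_s\|P_\sigma(s)\|^{1/2}$ by \eqref{eq:apriori}. The $p$-th power of this bound is integrable against $\rho_1$, by Theorem~\ref{thm:main} and $\|P_\sigma\|\le\operatorname{tr}P_\sigma$. By \eqref{eq:ratio} it contributes at most $c\varepsilon^2\le c\varepsilon^p$. This proves the first claim. The second follows because the minimizing property of $\hx_{\mathrm E}$ gives $\mathcal R_2(\hx_{\mathrm E})\le\mathcal R_2(\hx_\EE)$.

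(ii) Consider data $d_t$ with $x_0=0$, $y(s)=\psi(t-s)$ on $[t-1,t]$, and $y=0$ elsewhere. As $t\to\infty$,
\[
\hx_{\EE,\ell}(t)\to\int_0^1e_\ell^\top e^{sF_\infty}\Pi_\infty C^\top Q^{-1}\psi(s)\dd s .
\]
The kernel is analytic and not identically zero. We can thus choose $\psi$ and $b>0$ such that $\|d_t\|_t=1$ and $\hx_{\EE,\ell}(t)\ge3b$ for all large $t$. For small $\varepsilon$, Lemma~\ref{lem:local} shows that with probability at least $\frac12$ we have $\hx_{\sigma,\ell}(t)\ge2b$ and $P_\sigma(t)\succeq cI$. Therefore, for large $t$,
\begin{equation}\label{eq:gap}
\EE\|\xi-\hx_\sigma(t)\|_{P_\sigma(t)}\ge c_0>0\qquad\text{whenever }|\xi_\ell|\le b .
\end{equation}

Fix such an $\varepsilon$. Let $\kappa_B(\ell)\le p$, let $\hx$ be an estimator with $\mathcal R_p(\hx)<\infty$, and let $\xi^t$ be its value at $(t,d_t)$. Theorem~\ref{thm:main}(i) and \eqref{eq:apriori} give, with some $c_\varepsilon>0$,
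\[
c_\varepsilon h(t)^{1/p}|\xi^t_\ell|\le\big(\EE\|\xi^t\|_{P_\sigma(t)}^p\big)^{1/p}\le\mathcal R_p(\hx)+1 .
\]
So $\xi_\ell^t\to0$, and \eqref{eq:gap} yields $\mathcal R_p(\hx)\ge c_0$. For $\hx_{\mathrm E}$ and $\kappa_B(\ell)\le2$, the convergence $\xi_\ell^t\to0$ follows from Theorem~\ref{thm:collapse}, and \eqref{eq:gap} applies again.

(iii) Off $\Omega$ we have $\|\hx_\EE(t)-\hx_\sigma(t)\|\le c+\sup_s\|\Pi_\sigma(s)\|^{1/2}$ by \eqref{eq:apriori}. As in (i) we obtain $\EE\|\hx_\EE(t)-\hx_\sigma(t)\|^p\le c\varepsilon^p$. Jensen's inequality gives $\|\hx_\EE(t)-\hx_\varnothing(t)\|\le c\varepsilon$, and the triangle inequality concludes the proof.
\end{proof}

\begin{remark}
The collapse can be avoided on every graph by capping the precision. Fix $\theta>0$, put $W_\sigma=(\Pi_\sigma+\theta I)^{-1}$, and let $\hx_\theta=\EE[W_\sigma]^{-1}\EE[W_\sigma\hx_\sigma]$. We have $W_\sigma\preceq P_\sigma$ and $W_\sigma\preceq\theta^{-1}I$. Hence $\|\hx_\EE-\hx_\sigma\|_{W_\sigma}\le c_\theta\|d\|_t$ off $\Omega$, an event of probability at most $c\varepsilon^2$. Lemma~\ref{lem:local} and the minimizing property of $\hx_\theta$ then give
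\[
\EE\|\hx_\theta(t)-\hx_\sigma(t)\|_{W_\sigma(t)}^2\le c_\theta\,\varepsilon^2\|d\|_t^2\qquad\text{for all }t\ge0 .
\]
By Theorem~\ref{thm:error}(ii), the weight $W_\sigma$ cannot in general be replaced by $P_\sigma$ here.
\end{remark}

\section{Examples}\label{sec:examples}

\subsection{Unstructured uncertainty}

Let $A_\sigma$ have a nondegenerate normal distribution on $\RR^{n,n}$, and let $B$ and $C$ be arbitrary matrices of full ranks $m<n$ and $r<n$. An orthogonal change of coordinates brings either of them into the form of Subsection~\ref{subsec:model}. Theorem~\ref{thm:main} gives
\[
\EE\sup_{t\ge0}\|\Pi_\sigma(t)\|^{p/2}<\infty\iff p<r,\qquad\EE\sup_{t\ge0}\|P_\sigma(t)\|^{p/2}<\infty\iff p<m .
\]
In particular, for $m\le2$ the estimator $\hx_{\mathrm E}(t)$ approaches the subspace $\operatorname{ran}B$ for every square integrable output.

\subsection{Connected amplidynes}

The graph of the amplidyne model in \cite[Sec.~5.3]{KS} is the chain $1\to2\to3\to4$ with self-loops, where $V_B=\{1\}$ and $V_C=\{4\}$. Omit the known input, and replace the finite parameter set used there by a nondegenerate normal distribution of the seven nonzero coefficients. Then $\kappa_B(\ell)=1$ for $\ell=2,3,4$. For every output of at most exponential growth, these three components of $\hx_{\mathrm E}(t)$ tend to zero faster than any exponential.

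\subsection{Sensor placement}

Consider an undirected graph with self-loops and with separate weights for the two directions of each edge. On a ring, every unmeasured node has $\kappa_C(\ell)\le2$. Its expected error variance is unbounded even if all other nodes are measured. On a $3$-connected graph of any size, Menger's theorem shows that any three sensors keep the expected covariance bounded. For a general directed graph, a cheapest set of sensors with $\kappa_C(\ell)\ge3$ for all $\ell$ can be found in polynomial time \cite{NII}. By Theorem~\ref{thm:main}, this is a cheapest set with bounded expected covariance.

\section{Conclusion}

For networks with self-loops and normally distributed weights, one path to the sensors keeps the error variance of a node almost surely bounded. Two disjoint paths are necessary and sufficient for a bounded expected standard deviation, and three for a bounded expected variance. Under the assumptions of Theorem~\ref{thm:error}, the dual count decides whether the minimizer of the expected energy obeys an error bound uniformly in time.

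Three limitations remain. For a general graph and $2\le\kappa<\infty$ we have only located the critical moment exponent between $p_*(\kappa)$ and $\kappa$. We conjecture that it equals $\kappa$, as it does for the complete graph. The constants are not explicit, and for a small variance the collapse may set in very late. Finally, the criterion requires that all weights, including the diagonal, have a joint density. Systems with known or tied coefficients, such as the harmonic oscillator in \cite{KS}, are not covered.

\end{document}
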